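# Energy-efficient Decoders for Compressive Sensing: A Short Proof of the Order-tight Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** How far must bits travel in a circuit that recovers a sparse vector from linear measurements? Li, Bakshi and Grover gave the answer $\Theta(\sqrt{nk})$ *bit-meters*, for length $n$, sparsity $k=n^{1-\beta}$, $\Theta(k)$ measurements and error probability of order $1/\sqrt k$. We give a short, self-contained proof. The lower bound is a count of disjoint discs. For $\ell_q$ error with $q$ finite, the upper bound is attained by a decoder with a single stage. A second decoder covers $q=\infty$ and arbitrary amplitudes. The single-stage decoder also shows that their general lower bound, which grows without limit as the error probability falls, is false as printed. We prove that inequality under three additional hypotheses, none of which can be omitted.

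## I. Introduction

Compressive sensing recovers a sparse signal from few linear measurements [3], [4]. Peeling decoders such as SHO-FA [5] do so with $O(k)$ measurements and $O(k)$ operations. Operation counts, however, ignore the energy spent on moving data. Grover's *information-friction* model [2], developed further in [6], charges each bit for the distance it travels.

Li, Bakshi and Grover [1] brought this model to compressive sensing. Their central result is an order-tight bound for $m=\Theta(k)$ measurements and $k=n^{1-\beta}$. Their lower bound takes six lemmas, built on a stencil partition and Fano's inequality. Their upper bound takes three more lemmas and calls SHO-FA for a final clearing stage. We know of no other proof.

We prove the order-tight bound and the full upper bound without these ingredients. For finite $q$ and independent amplitudes, Appendices A.1 and B.1 contain the whole proof. The general lower bound of [1] cannot be proved as printed, because it is false for very small error probabilities. We give a counterexample and a corrected theorem. The order-tight bound needs neither.

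Section II fixes the model and Section III states the results. Section IV explains the ideas and their origins, and Section V describes the decoders. The proofs are in the appendices.

## II. Background and Definitions

Throughout, $k\to\infty$, $p=k/n\to0$, and $n$ is sufficiently large. Logarithms are binary unless a base is shown.

### A. Compressive Sensing

The input vector $\mathbf X\in[-U,U]^n$ has support $S$. The decoder receives $\mathbf Y=\mathcal A\mathbf X$, where $\mathcal A\in\mathbb C^{m\times n}$, and produces $\hat{\mathbf X}$. The rate is $R=m/n$.

**Definition 1 (Sparsity Models).** In Model $(n,m,k)$, the support is a uniformly random $k$-subset. In Model $(n,m,p)$, each index lies in $S$ independently with probability $p$. Unless stated otherwise, the non-zero entries are independent samples from an arbitrary fixed law $\nu$ on $[-U,U]\setminus\{0\}$.

The law of the non-zero entries is left open in [1], which instead treats $C_0=\|\mathbf X\|_q^q/(kU^q)$ as a constant.

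**Definition 2 (Block Error Probability).** Given $0<q\le\infty$ and a precision $Q\ge1$, decoding *succeeds* if $\|\mathbf X-\hat{\mathbf X}\|_q\le2^{-Q}\|\mathbf X\|_q$. The probability that it does not is $P_e$.

### B. Implementation Model

**Definition 3 (Decoding Circuit).** A circuit has $m$ *input-nodes*, holding the entries of $\mathbf Y$, and $n$ *output-nodes*, producing those of $\hat{\mathbf X}$. They occupy distinct points of a planar lattice with packing radius at least $\rho$. Any node may send a non-empty binary string to any other over a direct link, and local computation is free. Only input-nodes may speak before being spoken to. An output-node that receives nothing declares zero.

The last two sentences express the timing assumption of [1]. Appendix A.1 shows that the first of them is dispensable. We call the output-nodes indexed by $S$ *support nodes*.

**Definition 4 (Bit-meters).** The cost $\mu$ of a run is the sum, over all messages, of the number of bits times the Euclidean length of the link.

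A circuit is *fixed-length* if the order, links and lengths of its messages do not depend on the input, as in [2, Definition 9].

## III. Main Results

Theorems 1 and 2 hold in both sparsity models. Their implied constants may depend on the fixed parameters.

**Theorem 1 (Lower Bound).** *Every matrix and circuit with $P_e\le1/2$ satisfy*
$$\mathbb E\,\mu=\Omega\Big(\rho k\sqrt{\tfrac{n}{m+k}}\Big).$$

This implies [1, Corollary 1] whenever $m=\Omega(k)$ and $n^{-O(1)}\le P_e\le 1/2$. The next result contains [1, Theorem 2], which asks for fixed $Q$ and $P_e=O(1/\sqrt k)$.

**Theorem 2 (Upper Bound).** *Let $k=n^{1-\beta}$ with $\beta\in(0,1)$. Each of the following is achieved with $m=\Theta(k)$ and with $\mu=O(\sqrt{nk})$ on every input.*

*(a) For fixed $q<\infty$ and fixed $Q$: $P_e=e^{-\Omega(k)}$.*

*(b) For fixed $q\le\infty$, any constant $c>0$ and any $Q\le c\log n$: $P_e=O(n^{-c})$.*

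*In (b) the non-zero entries may be arbitrary, provided $\|\mathbf X\|_\infty\ge n^{-c}$. If the matrix and layout are drawn at random, (b) holds for each fixed $k$-sparse vector of this kind.*

Some lower limit on the scale of $\mathbf X$ is needed, since a bounded number of bits describes only finitely many estimates. Together the theorems give [1, Corollary 2], with the error probability read as a prescribed level, as in its proof there.

**Corollary 1 (Order-tight Bound).** *Fix $q$ and $Q$, let $k$ and $m$ be as in Theorem 2(b), and let $\varepsilon=n^{-\Theta(1)}$, for instance $\varepsilon=1/\sqrt k$. The least cost, expected or worst-case, of achieving $P_e\le\varepsilon$ is*
$$\Theta(\sqrt{nk})=\Theta\Big(\sqrt{\tfrac{nk}{\log n}}\sqrt{\log\tfrac1\varepsilon}\Big).$$

The value $q=0$, also listed in [1], demands exact values, which finitely many bits cannot supply for continuous $\nu$. For finitely supported $\nu$ the corollary extends to it. The proof of Theorem 1 still applies, and rounding the output of (b) recovers $\mathbf X$ exactly.

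Finally, [1, Theorem 1] asserts for every circuit that
$$\mu\ge\frac{\rho C_0}{24\sqrt2}\,n\Big(\frac14-R\Big)pQ\sqrt{\frac1{2R}-\frac{1-R^2+2R}{(1+R)^2}}\;\sqrt{\log_p10P_e}.\tag{1}$$
This has content only for $R<1/4$ and $P_e<1/10$.

**As printed, (1) is false.** For the circuit of Theorem 2(a), its right side is $\Omega(k\sqrt{n/\log n})$, while $\mu=O(\sqrt{nk})$. The same circuit contradicts the unrestricted form of [1, Corollary 1]. The proof of [1, Lemma 6] counts an error in one sub-circuit as a block error, which is not valid for finite $q$. The inequality does hold in the following setting.

**Theorem 3 (Lower Bound for Fixed-length Circuits).** *In Model $(n,m,p)$, suppose that the circuit is fixed-length, that $q=\infty$, and that $\nu$ is uniform on $[-U,U]$. If $R\le1/4$ and $P_e\le1/10$, then $m\ge k/40$ and*
$$\mu\ge c_0\,\rho Q\sqrt{nm\log_p10P_e}$$
*for an absolute constant $c_0>0$. In particular, (1) holds with an absolute constant in place of $C_0$.*

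Appendix C shows that none of the three hypotheses can be omitted.

## IV. Main Ideas

### A. Lower Bounds

A typical support node is at distance at least of order $\rho\sqrt{n/(m+k)}$ from all input-nodes and all other support nodes. Some bit must cross that gap. This is the classical nearest-neighbour bound for networks through random points (see [7]), and it needs no information inequality.

Theorem 3 keeps two ideas from [2] and [1], a randomly shifted grid and a rare local event. Counting the bits that cross grid lines removes the need for inner and outer regions. A volume comparison in the style of Rogers and Shephard [12] replaces Fano's inequality.

### B. Upper Bounds

As in [1], we split the coordinates into groups and decode each group locally. As in [5], a lone non-zero entry is located by the phase of a complex measurement. Our observation is that for finite $q$ one can stop there. With a large constant times $k$ groups, the entries that share a group fit within the permitted error.

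For $q=\infty$, crowded groups must be resolved too, so we merge them along a tree, as the Chain Algorithm of [1] does. Related hierarchies appear in codes with hierarchical locality [8] and in locally decodable compression [9]. We give each block a few Vandermonde rows. A Peierls-type count of subtrees shows that level $j$ fails with probability $2^{-\Omega(j^2)}$. Its cost grows only as $2^{O(j)}$, so each level can afford to decode from scratch. No peeling or clearing stage is needed.

## V. Algorithms Description

Both decoders list their nodes and place them in that order along a Hilbert curve on the lattice, a standard layout (see [10]). On this curve consecutive positions are adjacent, and each aligned run of $4^j$ positions fills a $2^j\times2^j$ square. Hence
$$\text{nodes at most }L\text{ places apart are at distance }O(\sqrt L).\tag{2}$$

### A. Single-stage Algorithm

Fix a small constant $\delta>0$. Cut the coordinates into consecutive groups of size $\lfloor\delta n/k\rfloor$, the last possibly shorter. Group $G$ has one measurement,
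$$Y_G=\sum_{i\in G}(1+\iota i)X_i,\qquad\iota=\sqrt{-1},$$
whose input-node is listed next to the output-nodes of $G$.

Suppose that $0<|\mathrm{Re}\,Y_G|\le U$ and that $\mathrm{Im}\,Y_G/\mathrm{Re}\,Y_G$ is an index $i\in G$. Then the input-node rounds $\mathrm{Re}\,Y_G$ towards zero to a multiple of $\delta$ and sends it to output-node $i$. Otherwise it stays silent.

### B. Tree Algorithm

*1) Encoding matrix.* Put
$$h=\lfloor n/k\rfloor,\qquad J=\lceil(\log n)^{2/3}\rceil,\qquad r_j=24(j+1)(j+2).$$
For $0\le j\le J$, cut the coordinates into consecutive *level-$j$ blocks* of size $2^jh$, the last possibly shorter. The blocks form a binary forest. A level-$j$ block $B$ has $r_j$ *moments* and one *check*:
$$\sum_{i\in B}i^\ell X_i\quad(0\le\ell<r_j),\qquad\qquad\sum_{i\in B}g_iX_i.$$
Here the $g_i$ are independent and uniform on $[0,1]$. Since $2^J=n^{o(1)}$, level $j$ has $\Theta(k/2^j)$ blocks, so $m=\Theta(k)$.

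Let $A_B$ be the integer matrix, with columns indexed by $B$, formed by the moment rows of $B$ and its descendants. It has $O(2^j)$ rows. A subset of $B$ is *good* if it contains less than half of the support of every non-zero vector in $\ker A_B$. The block $B$ is *bad* if $S\cap B$ is not good.

*2) Layout.* The node holding the check of $B$ is its *leader*. List the blocks in post-order. For each block, list its output-nodes if it has level 0, and then its own input-nodes, leader last. Each subtree occupies an interval of the list, and consecutive leaders are $O(h)$ places apart.

*3) An attempt at a level-$j$ block $B$.* Let $\kappa=2c+1+1/q$, $\eta=n^{-2\kappa-1}$ and $\tau_j=\eta/(2nK_j)$, with $K_j$ from Lemma 3 below.

1. The leader requests the entries of $A_B\mathbf X_B$, each rounded to within $\tau_j$. Call the resulting vector $y$.
2. By a fixed rule that ignores $g$, it picks a *candidate* $z\in[-U,U]^B$ with good support and $\|A_Bz-y\|_\infty\le\tau_j$, if one exists.
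3. It *accepts* if there is a candidate and $\sum_{i\in B}g_iz_i$ is within $\eta$ of its check. It then sends each non-zero $z_i$, rounded to within $n^{-\kappa}$, to output-node $i$.

An output-node keeps the last value it receives. Step 2 is an exhaustive search, which is free in this model. We make no claim about running time.

*4) Schedule.* A token visits the leaders in list order. Every level-0 block makes an attempt. A higher block makes one exactly when some child has made an attempt and not accepted. The token records this with one flag per level.

The token also carries a counter, which is increased by $16^j$ before each attempt at a level $j\ge1$. Decoding stops if the counter exceeds $k$.

## Appendix A: Proofs of Lower Bounds

### A.1 Proof of Theorem 1

Let $H=\{i\in S:\hat X_i\ne0\}$, and suppose that decoding succeeds. If $q<\infty$, then $\sum_{i\in S\setminus H}|X_i|^q\le2^{-q}\|\mathbf X\|_q^q$, so
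$$|H|\,U^q\ge(1-2^{-q})\|\mathbf X\|_q^q.$$
If $q=\infty$, then $H$ contains every $i$ for which $|X_i|$ exceeds half the essential supremum of $|x|$ under $\nu$. In either case the law of large numbers gives a constant $\gamma>0$ such that $|H|\ge\gamma k$ with probability at least $1/2-o(1)$.

Put $d=\frac\rho4\sqrt{\gamma n/(m+k)}$. Any node has at most $2d^2/\rho^2$ others within distance $d$. Indeed, there are none if $d<2\rho$, and otherwise comparing areas gives at most $(d/\rho+1)^2-1\le2d^2/\rho^2$.

Call a support node *crowded* if an input-node or another support node lies within distance $d$ of it. An index is in $S$ with probability $p$, and a pair with probability at most $p^2$. So the expected number of crowded nodes is at most
$$\frac{2d^2}{\rho^2}(mp+np^2)=\frac{\gamma k}8.$$
By Markov's inequality, with probability at least $1/4-o(1)$ the set $H$ has at least $\gamma k/2$ uncrowded members.

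The discs of radius $d/2$ around these members are disjoint and contain no input-node. Each centre received a message, so a path of used links joins it to an input-node. That path has length at least $d/2$ inside the disc. Every used link carries at least one bit, so $\mu\ge\gamma kd/4$ on this event. ∎

*Remark.* If any node may speak first, run the circuit also on an independent copy of $\mathbf X$. We may assume $\mathbb E\mu\le\rho\sqrt{nk}$. Then on average at most $p\sqrt{nk}=o(k)$ nodes of $S$ hear anything in the second run. Every other member of $H$ declares different values in the two runs. Tracing the difference backwards joins it to an input-node by links used in at least one run. The same discs therefore bound the sum of the two costs.

### A.2 Proof of Theorem 3

This subsection is not needed for Corollary 1. We use Brunn's theorem (see [11]): among the sections of an origin-symmetric convex body by translates of a subspace, the central one has the largest volume.

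**Lemma 1.** *In the setting of Theorem 3, condition on the support. Let a set $Z$ of nodes contain $a$ input-nodes and at least $s>2a$ support nodes, and receive $b$ bits from outside. Put $d=s-2a$ and $\theta=2^{b-Qd/2}$. Then*
$$\Pr[\text{success}]\le16^a\theta,\qquad\Pr[\text{error}]\ge4^{-s}(1-\theta).$$

*Proof.* Choose $s$ support nodes in $Z$. Condition on all other entries and on any randomness in the matrix and circuit. The chosen entries are uniform in $K=[-U,U]^s$.

The $a$ complex measurements in $Z$ are constant on the translates, or *fibres*, of some $d$-dimensional subspace $L$. Let $\pi$ be the projection onto $L^\perp$, and put $V=\mathrm{vol}_d(K\cap L)$ and $V'=\mathrm{vol}_{2a}(\pi K)$.

On each fibre, $Z$ can produce at most $2^b$ estimates. Each succeeds only within a translate of $2^{-Q}K$. By Brunn's theorem, the successful part of a fibre has volume at most
$$2^{b-Qd}V\le\theta(3/4)^dV.$$
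The set $\frac14\pi K$ has volume $16^{-a}V'$. By convexity, each section of $K$ over it contains a translate of $\frac34(K\cap L)$. Hence
$$16^{-a}(3/4)^dVV'\le\mathrm{vol}\,K\le VV'.$$
The success set has volume at most $\theta(3/4)^dVV'$. The error set has volume at least $(1-\theta)16^{-a}(3/4)^dVV'$. Dividing by $\mathrm{vol}\,K$ gives both claims. ∎

Write $t=\log_p10P_e\in[0,\infty]$.

*Step 1: $m\ge k/40$.* Suppose not. With probability $1-o(1)$ we have $|S|\ge s=\lceil k/2\rceil$. Apply Lemma 1 to the whole circuit, with $b=0$. The conditional success probability is at most $2^{5m-s/2}\le2^{-k/8}$, contradicting $P_e\le1/10$.

*Step 2: the case $t<240$.* Suppose that at least half of the output-nodes receive at most $Q/4$ bits each. With probability $1-o(1)$, the set $Z$ of support nodes among them is non-empty. Lemma 1 with $a=0$ and $s=|Z|$ bounds the conditional success probability by $2^{-1/4}<0.85$, again a contradiction. Links have length at least $2\rho$, so $\mu\ge\rho Qn/4\ge\rho Q\sqrt{nm}/4$, which suffices.

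*Step 3: the case $t\ge240$.* For every integer $s$ with $20\le s\le t/2$, we claim:

$(*)$ A set with at least $s$ output-nodes and at most $2s/5$ input-nodes receives more than $Qs/20$ bits.

Suppose that some such set does not. With probability $p^s$, a given $s$ of its output-nodes are all support nodes, and Lemma 1 then applies with $\theta\le1/2$. As $p\le1/4$, we get the contradiction
$$P_e\ge\tfrac12(p/4)^s\ge\tfrac12p^{2s}>p^t/10=P_e.$$

The whole circuit receives no bits, so $s=3m$ must lie outside the range of $(*)$. Thus $t<6m$. Now take
$$s=\lfloor t/12\rfloor\le m/2,\qquad N=\frac{sn}{4m}\ge s,\qquad\ell=\rho\big\lfloor\sqrt{N/8}\big\rfloor.$$
Overlay any grid of half-open squares of side $\ell$. Each holds at most $N/8$ nodes, since a square of side $\rho$ holds at most one.

Merge squares greedily into sets with between $N$ and $9N/8$ output-nodes, until fewer than $N$ output-nodes remain. This yields at least $\frac89(4m/s-1)\ge3m/s$ sets. At most $5m/(2s)$ of them have more than $2s/5$ input-nodes. Applying $(*)$ to the others shows that at least $Qm/40$ bits pass between different squares.

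A uniformly shifted grid separates the ends of a link of length $D$ with probability at most $2D/\ell$. Therefore $2\mu/\ell\ge Qm/40$, which gives $\mu\ge c_0\rho Q\sqrt{nmt}$.

Finally, Step 1 gives $\sqrt{nmt}\ge(k/40)\sqrt{t/R}$, while the right side of (1) is at most $C_0\rho Qk\sqrt{t/R}$. ∎

## Appendix B: Proofs of Upper Bounds

### B.1 Proof of Theorem 2(a)

Use the Single-stage Algorithm. Each of its $\Theta(k)$ input-nodes sends $O(1)$ bits over a distance $O(\sqrt{n/k})$, by (2). So $\mu=O(\sqrt{nk})$.

By the Chernoff bound, except with probability $e^{-\Omega(k)}$,
$$|S|\le2k\qquad\text{and}\qquad\|\mathbf X\|_q^q\ge\frac k2\int|x|^q\,d\nu.$$
Condition on a value $|S|\le2k$ and reveal the support one point at a time. Each point *collides*, meaning that it falls in an occupied group, with conditional probability at most $2\delta n/(n-2k)\le3\delta$. By the Chernoff bound again, there are at most $12\delta k$ collisions, except with probability $e^{-\Omega(k)}$.

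An empty group is decoded exactly. A lone non-zero entry is located exactly and recovered to within $\delta$. A group with $j\ge2$ non-zero entries has $j-1$ collisions and at most $j+1\le3(j-1)$ wrong coordinates, each wrong by at most $2U$. Thus
$$\|\mathbf X-\hat{\mathbf X}\|_q^q\le2k\delta^q+36\delta k(2U)^q.$$
For a small enough constant $\delta$, this is at most $2^{-Qq}\|\mathbf X\|_q^q$. ∎

### B.2 Proof of Theorem 2(b)

Use the Tree Algorithm.

**Lemma 2 (Bad blocks are rare).** *In Model $(n,m,p)$, a level-$j$ block $B$ is bad with probability at most $2^{-r_j}$.*

*Proof.* If $B$ is bad, then $S$ contains at least half of the support $T$ of some non-zero $v\in\ker A_B$. Let $t=|T|$.

Any $r_i$ columns of a Vandermonde matrix with $r_i$ rows and distinct nodes are independent. So each level-$i$ block inside $B$ that meets $T$ contains more than $r_i$ points of $T$. In particular $t>r_j$, and the blocks inside $B$ that meet $T$ form a subtree rooted at $B$ with at most $\sum_it/r_i\le t/24$ vertices.

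There are at most $4^{t/24}$ subtrees of this size, since two bits per vertex, in depth-first order, say which children are present. For a fixed subtree, the number $N$ of points of $S$ in its level-0 blocks is binomial with mean at most $pht/24\le t/24$. Hence
$$\Pr[N\ge t/2]\le16^{-t/2}\,\mathbb E\,16^N\le4^{-t}e^{15t/24}.$$
Since $4e^{15}<2^{24}$, the union bound gives $\sum_{t>r_j}2^{-t}=2^{-r_j}$. ∎

**Lemma 3 (Good supports determine the vector).** *There is $K_j=n^{O(4^j)}$ such that any $x,z$ with good supports in a level-$j$ block $B$ satisfy $\|x-z\|_\infty\le K_j\|A_B(x-z)\|_\infty$.*

*Proof.* Two good sets cannot cover the support of a non-zero kernel vector. So the columns indexed by their union are independent, and there are $u=O(2^j)$ of them. Choose a non-singular $u\times u$ submatrix of these columns. Its determinant is a non-zero integer and its entries are at most $n^{r_j}$. Cramer's rule gives the claim, because $u!\,n^{r_ju}=n^{O(4^j)}$. ∎

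In [1], each transmitted number is charged $\Theta(1)$ bits. We count every bit, using a spatial form of pulse-position modulation. A *word* is a string of $\lceil\log n\rceil$ bits.

**Lemma 4 (Sending a word).** *A word can be sent between nodes at distance $D$ using $O(D+\sqrt h)$ bit-meters.*

*Proof.* Write the word in base $w=\lceil\sqrt h\rceil$. It has $O(1)$ digits, since $h=\Theta(n^\beta)$. They are sent in turn.

To send the digit $e$, the sender chooses a third node, within $3w$ places of itself, whose list position is congruent to $e$ modulo $w$. It gives this relay the receiver's address, which by (2) costs $O(h^{1/4}\log n)=O(\sqrt h)$. The relay sends one bit to the receiver, at cost $O(D+h^{1/4})$. The receiver reads $e$ from the link on which the bit arrives. ∎

*Cost.* An attempt at level $j$ collects $O(2^j)$ moments of $O(4^j)$ words each. Requests, message headers and delivered values add $O(2^j)$ words, since a good set has $O(2^j)$ elements. All distances are $O(\sqrt{2^jh})$. By Lemma 4 the attempt costs $O(16^j\sqrt h)$.

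There are $O(k)$ attempts at level 0, and the counter limits the cost of all others to $O(k\sqrt h)$. The token consists of $O(1)$ words and makes $O(k)$ hops of length $O(\sqrt h)$. So $\mu=O(k\sqrt h)=O(\sqrt{nk})$ on every input.

*Error probability.* We exclude three events. For the first two, work initially in Model $(n,m,p)$. Each level has at most $3k$ blocks.

1. *Some level-$J$ block is bad.* By Lemma 2 this has probability at most $3k\,2^{-r_J}=n^{-\omega(1)}$.

2. *The sum $W=\sum_{B\text{ bad}}16^{\mathrm{level}(B)+1}$ exceeds $k$.* Lemma 2 gives $\mathbb EW\le3k\sum_j16^{j+1}2^{-r_j}<k/2$. The $O(k)$ trees contribute independent amounts, each at most $O(16^J)=n^{o(1)}$. Hoeffding's inequality gives probability at most $\exp(-k^{1-o(1)})$.

3. *Some block has a candidate that passes its check although $\|z-\mathbf X_B\|_\infty>n^{-\kappa}$.* Fix $\mathbf X$. Each block's candidate is then determined, whether or not the attempt is made, and does not depend on $g$. Condition on every $g_i$ except one for which $|z_i-X_i|>n^{-\kappa}$. The check passes with probability at most $2\eta n^\kappa$. Summing over the $O(k)$ blocks gives $O(n^{-\kappa})$.

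Events 1 and 2 depend only on $S$. Model $(n,m,k)$ is obtained by conditioning on $|S|=k$. This is the most likely value of $|S|$, so it has probability at least $1/(n+1)$. Both events therefore have probability $n^{-\omega(1)}$ in that model too.

*Correctness.* Suppose that none of the three events occurs. If a block that is not bad makes an attempt, then $\mathbf X_B$ itself qualifies in step 2, so a candidate $z$ exists. Lemma 3 gives $\|z-\mathbf X_B\|_\infty\le2K_j\tau_j=\eta/n$, so the block accepts.

Every attempt above level 0 is therefore caused by a bad child, and the counter never exceeds $W\le k$. Since no root is bad, every coordinate lies in an accepting block.

By the exclusion of event 3, any value delivered to output-node $i$ is within $2n^{-\kappa}$ of $X_i$. If no value is delivered, an accepted candidate has $z_i=0$, so $|X_i|\le n^{-\kappa}$. Hence, when $\|\mathbf X\|_\infty\ge n^{-c}$,
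$$\|\mathbf X-\hat{\mathbf X}\|_q\le2n^{1/q-\kappa}\le n^{-2c}\le2^{-Q}\|\mathbf X\|_q.$$
For entries drawn from $\nu$, the condition on $\|\mathbf X\|_\infty$ fails with probability $e^{-\Omega(k)}$. Thus $P_e=O(n^{-c})$ on average over $g$, and hence for some fixed $g$.

For a fixed $k$-sparse vector, keep $g$ random and relabel the coordinates by a uniformly random permutation. The support becomes uniform, and the same proof applies. ∎

## Appendix C: The Hypotheses of Theorem 3

Omitting any one of the three hypotheses makes (1) fail for every positive constant $C_0$ independent of $n$ and $Q$.

*The norm.* For finite $q$, make the Single-stage Algorithm fixed-length by sending a value, possibly zero, to every output-node of each group. Then $\mu=O(n\sqrt{n/k})$ and $P_e=e^{-\Omega(k)}$. For $k=n^{0.9}$ the cost is $O(n^{1.05})$, whereas (1) requires $\Omega(n^{1.4}/\sqrt{\log n})$.

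*The amplitude law.* If every non-zero entry equals $U$, the single measurement $\sum_i2^iX_i$ determines $\mathbf X$. Sending one bit to each output-node gives $P_e=0$ at finite cost, whereas the right side of (1) is infinite.

*Fixed lengths.* For $q=\infty$ and uniform $\nu$, Theorem 2(b) allows $Q=\lfloor\log n\rfloor$ and $P_e=O(1/n)$ at cost $O(\sqrt{nk})$. Here (1) requires $\Omega(\sqrt{nk}\log n)$.
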